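# A short proof of the bias and variance bounds for a kernel estimator of ruin probability in the classical risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yang and Yang (2014) estimated the ruin probability of the classical risk model with known Poisson intensity by kernel smoothing and Fourier inversion, and bounded the bias and variance of their estimator. We give a short proof of both bounds, based on one inequality that holds for every sample. We assume the net profit condition, a claim size density of bounded variation with a finite moment of order greater than two, a centred probability kernel with finite variance, and a sufficiently large truncation level. These conditions are weaker than the original ones. They give a mean squared error of at most $C(n^{-1}+h^4)$ for every sample size $n$ and bandwidth $h$. A first order expansion improves the bias to $O(n^{-1}+h^2)$ as $h\to0$, and gives asymptotic normality when the claims have four moments and $nh^4\to0$.

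**Keywords:** Ruin probability; Kernel; Kantorovich distance; Bias; Variance; Asymptotic normality.

## 1 Introduction

Let the surplus of an insurer at time $t$ be

$$U_t=u+ct-\sum_{j=1}^{N_t}X_j .$$

Here $u\ge0$ is the initial capital, premiums are received at rate $c>0$, and $\{N_t\}$ is a Poisson process of known rate $\lambda>0$. The claims $X_j$ are independent of $\{N_t\}$ and are i.i.d. copies of a positive random variable $X$ with unknown density $f$, distribution function $F$ and mean $\mu$. The problem is to estimate the ruin probability

$$\psi(u)=\mathbb P(U_t<0\text{ for some }t>0)$$

from $X_1,\dots,X_n$.

Estimators based on the empirical claim size distribution were studied by Frees (1986), Hipp (1989), Pitts (1994) and Politis (2003), among others. Zhang et al. (2014) inserted a kernel density estimator with bandwidth $h$ into a Fourier inversion formula for $\psi$. Their main results, Theorems 1 and 2 of that paper, state that the resulting estimator satisfies

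$$\operatorname{Bias}(\hat\psi_n(u))=O(n^{-1/2}+h^2),\qquad \operatorname{Var}(\hat\psi_n(u))=O(n^{-1})+O((n^2h)^{-1}+h^4),\tag{1.1}$$

under conditions recalled in Remark 1 below. The proof splits the error into four terms and rests on nine lemmas, two of which rely on arguments in a companion paper. It uses an exponential inequality for the empirical distribution function, Rosenthal's inequality, Taylor expansions across the jump of $f$ at zero, and six variance and covariance formulas. Later work by Fourier methods, such as Zhang and Yang (2013) and Dussap (2022), concerns other estimators. We know of no other proof of (1.1).

In this paper we obtain (1.1) from two inequalities. If $\hat F_n$ is the distribution function of the kernel estimator and $\|\cdot\|$ is the norm of $L^1(\mathbb R)$, then under the assumptions of Theorem 1 below

$$|\hat\psi_n(u)-\psi(u)|\le C\|\hat F_n-F\|\quad\text{for every sample},\qquad \mathbb E\|\hat F_n-F\|^2\le C(n^{-1}+h^4).$$

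The first comes from summing a geometric series. The second comes from the variance of a binomial variable and one Taylor step. No probability of an exceptional event has to be estimated, and no covariance has to be computed.

Both ideas have precedents. Gordienko and Vázquez-Ortega (2016) bounded the difference between the ruin probabilities of two classical risk models by the Kantorovich distance, that is, the $L^1$ distance between the claim size distribution functions. Theirs is the closest earlier result to our first inequality; see also Kanellopoulos (2025). It does not apply directly, since the kernel may put mass on negative claims, the estimated model may violate the net profit condition, and $\hat\psi_n$ involves a truncation. The $L^1$ bound for the empirical distribution function is well known (del Barrio et al. (1999), Bobkov and Ledoux (2019)), as is the $L^1$ treatment of kernel bias (Devroye and Györfi (1985)). For the refinements in Theorem 2 we linearize a convolution series, following the idea of Pitts (1994) and Politis (2003). Our contribution is to show that these ideas suffice for the Fourier estimator. We prove all of these estimates here, and take only the Pollaczek–Khinchine formula from risk theory.

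Section 2 defines the estimator and rewrites it as a series. Section 3 contains the assumptions and results, and Section 4 some closing comments. The propositions are proved in Appendix A. The complete proof of (1.1) consists of Section 2, Propositions 1 and 2, and Theorem 1. Proposition 3 and Appendix B serve only the refinements.

## 2 The estimator

Integrals without limits extend over $\mathbb R$, and $\phi_v(s)=\int e^{isx}v(x)dx$. We write $v^{*j}$ for the $j$th convolution power of $v$, with $v^{*0}$ the unit mass at zero. Put

$$a=\frac\lambda c,\qquad \theta=a\mu,\qquad p(x)=a\big(\mathbf 1_{(x\ge0)}-F(x)\big),$$

so that $p\ge0$ and $\|p\|=\theta$. For $\theta<1$ the Pollaczek–Khinchine formula (see Asmussen (2000)) reads

$$\psi(u)=\theta-(1-\theta)\varphi(u),\qquad \varphi(u)=\sum_{j\ge1}\int_0^u p^{*j}(x)dx.\tag{2.1}$$

In particular, $0\le\varphi(u)\le\theta/(1-\theta)$.

Let $K$ be a probability density with mean zero, and let $K_h(x)=h^{-1}K(x/h)$. Denote the sample mean, the empirical distribution function and the empirical characteristic function by $\hat\mu_n$, $F_{emp}$ and $\phi_{emp}$. The estimator of Zhang et al. (2014) is defined by

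$$\tilde\varphi_n(u)=\frac1{2\pi}\int\frac{1-e^{-isu}}{is}\,\frac{b_n(s)}{1-b_n(s)}\,ds,\qquad b_n(s)=a\,\frac{\phi_{emp}(s)\phi_K(sh)-1}{is},\tag{2.2}$$

$$\hat\varphi_n(u)=(M\wedge\tilde\varphi_n(u))\vee(-M),\qquad \hat\psi_n(u)=a\hat\mu_n-(1-a\hat\mu_n)\hat\varphi_n(u),\tag{2.3}$$

where $M>0$ is a fixed truncation level. If the integral in (2.2) does not converge absolutely, $\hat\varphi_n(u)$ may be given any value in $[-M,M]$, chosen measurably.

We now write (2.2) in the form (2.1). The distribution function $\hat F_n=K_h*F_{emp}$ has mean $\hat\mu_n$ and characteristic function $\phi_{emp}(s)\phi_K(sh)$. Define

$$\hat p_n(x)=a\big(\mathbf 1_{(x\ge0)}-\hat F_n(x)\big),\qquad D_n=\hat p_n-p=a(F-\hat F_n),\qquad \Delta_n=\|D_n\|.$$

If $Y$ is an integrable random variable with distribution function $G$, and $g$ is bounded and measurable, Fubini's theorem gives

$$\int g(x)\big(\mathbf 1_{(x\ge0)}-G(x)\big)dx=\mathbb E\int_0^Y g(x)dx.\tag{2.4}$$

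The choices $g(x)=e^{isx}$ and $g=1$ show that

$$\phi_{\hat p_n}=b_n,\qquad a\hat\mu_n-\theta=\int D_n(x)dx.\tag{2.5}$$

Suppose that $\|\hat p_n\|<1$. Since $|\hat p_n|\le a$, we have $|\hat p_n^{*j}|\le a\|\hat p_n\|^{j-1}$ as well as $\|\hat p_n^{*j}\|\le\|\hat p_n\|^j$. Thus $\sum_{j\ge1}\hat p_n^{*j}$ is bounded and integrable, hence square integrable, and its Fourier transform is $b_n/(1-b_n)$. The factor $(1-e^{-isu})/(is)$ is the complex conjugate of the transform of $\mathbf 1_{[0,u]}$. So the integral in (2.2) converges absolutely, and Parseval's identity gives

$$\tilde\varphi_n(u)=\sum_{j\ge1}\int_0^u\hat p_n^{*j}(x)dx\qquad\text{whenever }\|\hat p_n\|<1.\tag{2.6}$$

## 3 Assumptions and asymptotic properties

The letter $C$ stands for finite constants that do not depend on $n$, $h$ or the sample. Limits are taken as $n\to\infty$.

**Assumption K** $K$ is a probability density with $\int xK(x)dx=0$ and $\mu_2(K)=\int x^2K(x)dx<\infty$.

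**Assumption F**

(F1) $f$ vanishes on $(-\infty,0)$ and has finite total variation $V$ on $\mathbb R$;

(F2) $\mathbb EX^q<\infty$ for some $q>2$;

(F3) $\theta<1$.

By (F2) and Markov's inequality, $J=\int\sqrt{F(x)(1-F(x))}\,dx$ is finite.

**Remark 1** These conditions follow from those of Zhang et al. (2014). Their kernel is a symmetric probability density with a finite third absolute moment. Their density is right-continuous at zero and continuously differentiable on $(0,\infty)$ with integrable derivative, so (F1) holds with $V=f(0)+\int_0^\infty|f'(x)|dx$. They assume $\mathbb EX^4<\infty$ and (F3). Their "large constant" $M$ is required to exceed $\varphi(u)$ at the start of the proof of their Proposition 1. We do not need their remaining conditions, which include $f''\in L^1$, $f'\in L^2$, $K\in L^2$ and $h=Cn^{-\gamma}$ with $0<\gamma<1$.

**Proposition 1** *Assume **K** and (F3), and put $\eta=(1-\theta)/2$ and $L=\max(\eta^{-2},2M/\eta)$. For every sample, every $h>0$ and every $u\ge0$ with $\varphi(u)\le M$,*

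$$|\hat\varphi_n(u)-\varphi(u)|\le L\Delta_n.$$

**Proposition 2** *Assume **K** and **F**. For all $n\ge1$ and $h>0$,*

$$\|\mathbb ED_n\|\le\tfrac12aV\mu_2(K)h^2,\qquad (\mathbb E\Delta_n^2)^{1/2}\le aJn^{-1/2}+\tfrac12aV\mu_2(K)h^2 .$$

The main theorem follows directly.

**Theorem 1** *Assume **K** and **F**. There is a constant $C$ such that, for all $n\ge1$, all $h>0$ and all $u\ge0$ with $\varphi(u)\le M$,*

$$\mathbb E\big(\hat\psi_n(u)-\psi(u)\big)^2\le C(n^{-1}+h^4),\tag{3.1}$$

*and consequently*

$$|\operatorname{Bias}(\hat\psi_n(u))|\le C(n^{-1/2}+h^2),\qquad \operatorname{Var}(\hat\psi_n(u))\le C(n^{-1}+h^4).\tag{3.2}$$

*The same bounds hold for $\hat\varphi_n(u)$ as an estimator of $\varphi(u)$.*

**Proof.** Subtracting (2.1) from (2.3) and using (2.5), we get

$$\hat\psi_n(u)-\psi(u)=(1+\hat\varphi_n(u))\int D_n(x)dx-(1-\theta)\big(\hat\varphi_n(u)-\varphi(u)\big).\tag{3.3}$$

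By Proposition 1, the errors of $\hat\psi_n(u)$ and $\hat\varphi_n(u)$ are therefore both at most $(1+M+L)\Delta_n$ in absolute value. Proposition 2 gives (3.1) for both. The mean squared error is the sum of the squared bias and the variance, so (3.2) follows. $\square$

**Remark 2** By Remark 1, Theorem 1 contains Theorems 1 and 2 and Proposition 2 of Zhang et al. (2014). The term $(n^2h)^{-1}$ of (1.1) is absent, so the mean squared error is $O(n^{-1})$ for every bandwidth $h=O(n^{-1/4})$, however small. If $M\ge\theta/(1-\theta)$, the bounds hold for all $u\ge0$ with one constant.

We turn to the refinements. Fix $u\ge0$, regard $m=\sum_{j\ge0}p^{*j}$ as a finite measure on $[0,\infty)$, and put

$$w(y)=(m*m)([-y,u-y]),\qquad y\in\mathbb R.$$

This function is bounded. Since $m$ has a unit atom at zero and $m([0,u])=1+\varphi(u)$,

$$w\ge1\ \text{ on }[0,u],\qquad w\le(1+\varphi(u))^2\ \text{ on }[0,\infty).\tag{3.4}$$

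From here on, constants may depend on $u$.

**Proposition 3** *Assume **K**, (F3) and $\varphi(u)<M$. For every sample and every $h>0$,*

$$\Big|\hat\varphi_n(u)-\varphi(u)-\int w(y)D_n(y)dy\Big|\le C(\Delta_n\wedge\Delta_n^2).$$

**Theorem 2** *Assume **K**, **F**, $\varphi(u)<M$ and $h\to0$.*

*(a) The biases of $\hat\psi_n(u)$ and $\hat\varphi_n(u)$ are $O(n^{-1}+h^2)$.*

*(b) If also $\mathbb EX^4<\infty$ and $nh^4\to0$, then*

$$\frac{\hat\psi_n(u)-\psi(u)}{\sqrt{\operatorname{Var}(\hat\psi_n(u))}}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\text{and, provided }F(u)>0,\qquad\frac{\hat\varphi_n(u)-\varphi(u)}{\sqrt{\operatorname{Var}(\hat\varphi_n(u))}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Proof.** By Proposition 3, Lemma 2 in Appendix B applies to $\hat\varphi_n(u)-\varphi(u)$ with $g=w$. Its positivity condition holds on $[0,u]$ when $F(u)>0$, by (3.4).

Replacing $1+\hat\varphi_n(u)$ by $1+\varphi(u)$ changes the right side of (3.3) by at most $(2M\wedge L\Delta_n)\Delta_n$. Hence Lemma 2 also applies to $\hat\psi_n(u)-\psi(u)$, with $g=1+\varphi(u)-(1-\theta)w$. On $[0,\infty)$, (3.4) and (2.1) give

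$$g\ge(1+\varphi(u))\big(1-(1-\theta)(1+\varphi(u))\big)=(1+\varphi(u))\psi(u).$$

Finally $\psi(u)>0$, because the claims up to time one exceed $u+c$ with positive probability. So the positivity condition holds on $[0,\infty)$. $\square$

**Remark 3** The statements about $\hat\varphi_n(u)$ recover Propositions 1 and 3 of Zhang et al. (2014), except that the latter is stated there without the condition $F(u)>0$. That condition cannot simply be omitted. Suppose that $X\ge u+1$ almost surely, that $K$ is supported in $[-1,1]$, and that $h<1$. Then $\hat p_n$ and $p$ vanish on $(-\infty,0)$ and agree on $[0,u]$. By (2.6), $\hat\varphi_n(u)=\varphi(u)$ whenever $\Delta_n\le\eta$. By Proposition 2 this event has probability tending to one, which excludes a standard normal limit.

## 4 Concluding remarks

Two features make the proof short. First, the truncated estimator is bounded, so a Lipschitz estimate near $F$ extends to all samples. This removes the need for tail inequalities. Second, $L^1$ is better suited to the problem than $L^2$. When $f$ jumps at zero, the bias of $\hat F_n$ is of order $h$ on an interval with length of order $h$. This contributes $h^{3/2}$ to the $L^2$ norm but only $h^2$ to the $L^1$ norm, so in $L^1$ the boundary needs no separate treatment.

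## A Proofs of Propositions 1–3

Put $r=\theta+\eta=1-\eta<1$. If $\Delta_n\le\eta$, then $\|p\|\le r$ and $\|\hat p_n\|\le r$, so (2.6) is available.

**Proof of Proposition 1.** If $\Delta_n>\eta$, then $|\hat\varphi_n(u)-\varphi(u)|\le2M\le(2M/\eta)\Delta_n$.

If $\Delta_n\le\eta$, the identity $\hat p_n^{*j}-p^{*j}=D_n*\sum_{k=0}^{j-1}\hat p_n^{*k}*p^{*(j-1-k)}$, together with (2.1) and (2.6), yields

$$|\tilde\varphi_n(u)-\varphi(u)|\le\sum_{j\ge1}\|\hat p_n^{*j}-p^{*j}\|\le\Delta_n\sum_{j\ge1}jr^{j-1}=\eta^{-2}\Delta_n.\tag{A.1}$$

Since $\varphi(u)\in[-M,M]$, truncation does not increase this error. $\square$

**Proof of Proposition 2.** We have $\mathbb E\hat F_n=K_h*F$ and

$$\hat F_n-F=K_h*(F_{emp}-F)+(K_h*F-F).$$

With $Y_n=F_{emp}-F$, it follows from $\|K_h\|=1$ that

$$\Delta_n\le a\|Y_n\|+a\|K_h*F-F\|.\tag{A.2}$$

Since $nF_{emp}(x)$ is binomial, $\mathbb EY_n(x)^2=F(x)(1-F(x))/n$. By the Cauchy–Schwarz inequality,

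$$\mathbb E\|Y_n\|^2=\iint\mathbb E|Y_n(x)Y_n(y)|\,dx\,dy\le J^2/n.\tag{A.3}$$

For the second term, note that $\int|f(x)-f(x-y)|dx\le V|y|$. Indeed, for almost every $x$ the integrand is at most the mass that the variation measure of $f$ puts between $x-y$ and $x$, and Fubini's theorem applies. Therefore

$$F(x-t)-F(x)+tf(x)=\int_0^t\big(f(x)-f(x-y)\big)dy,$$

as a function of $x$, has $L^1$ norm at most $Vt^2/2$. Integrate against $K_h(t)dt$. The term $tf(x)$ disappears because $K$ has mean zero, and we obtain

$$\|K_h*F-F\|\le\tfrac12V\mu_2(K)h^2.\tag{A.4}$$

This is the first assertion. The second follows from (A.2)–(A.4) and the triangle inequality in $L^2(\mathbb P)$. $\square$

**Proof of Proposition 3.** Let $R_n$ be the expression inside the absolute value. By Proposition 1 and the boundedness of $w$, we always have $|R_n|\le C\Delta_n$. Put $\delta=\eta\wedge\big(\eta^2(M-\varphi(u))\big)>0$. If $\Delta_n>\delta$, it follows that $|R_n|\le(C/\delta)\Delta_n^2$.

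If $\Delta_n\le\delta$, then (A.1) shows that $|\tilde\varphi_n(u)|\le M$, so there is no truncation. Since $m*m=\sum_{j\ge1}jp^{*(j-1)}$, Fubini's theorem gives

$$\int w(y)D_n(y)dy=\sum_{j\ge1}j\int_0^u(p^{*(j-1)}*D_n)(x)dx.$$

Expand $\hat p_n^{*j}=(p+D_n)^{*j}$ in (2.6) by the binomial theorem. Then $R_n$ consists of the terms of degree at least two in $D_n$, and so

$$|R_n|\le\sum_{j\ge2}\big((\theta+\Delta_n)^j-\theta^j-j\theta^{j-1}\Delta_n\big)\le\Delta_n^2\sum_{j\ge2}\binom j2r^{j-2}=\eta^{-3}\Delta_n^2 .\qquad\square$$

## B Lemmas and proofs

These two lemmas are used only for Theorem 2.

**Lemma 1** *Assume **K**, **F** and $\mathbb EX^4<\infty$. Then $\mathbb E\Delta_n^3\le C(n^{-3/2}+h^6)$.*

**Proof.** Put $v(x)=F(x)(1-F(x))\le1/4$. The binomial moments satisfy

$$\mathbb EY_n(x)^2=\frac{v(x)}n,\qquad \mathbb EY_n(x)^4\le\frac{v(x)+3(n-1)v(x)^2}{n^3}\le\frac{v(x)}{n^2}.$$

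The Cauchy–Schwarz inequality gives $\mathbb E|Y_n(x)|^3\le v(x)n^{-3/2}$. By Minkowski's integral inequality,

$$(\mathbb E\|Y_n\|^3)^{1/3}\le n^{-1/2}\int_0^\infty v(x)^{1/3}dx.$$

The integral is finite since $v(x)\le1\wedge(x^{-4}\mathbb EX^4)$. Now use (A.2) and (A.4). $\square$

**Lemma 2** *Assume **K**, **F** and $h\to0$. Let $g$ be a bounded measurable real function, and let $T_n$ be random variables such that*

$$\Big|T_n-\int g(y)D_n(y)dy\Big|\le C(\Delta_n\wedge\Delta_n^2).$$

*Then $\mathbb ET_n=O(n^{-1}+h^2)$. If also $\mathbb EX^4<\infty$, $nh^4\to0$, and $g>0$ on an interval $I$ with $\mathbb P(X\in I)>0$, then $T_n/\sqrt{\operatorname{Var}(T_n)}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

**Proof.** Write $S_n=\int g(y)D_n(y)dy$. Proposition 2 gives $\mathbb ES_n=O(h^2)$ and $\mathbb E|T_n-S_n|=O(n^{-1}+h^4)$, which proves the first assertion.

For the second, $(\Delta_n\wedge\Delta_n^2)^2\le\Delta_n^3$, so Lemma 1 gives $\mathbb E(T_n-S_n)^2=o(n^{-1})$. Define

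$$\ell(x)=a\int_0^xg(y)dy,\qquad \ell_h(x)=\int\ell(x+ht)K(t)dt,\qquad Z_n=\frac1n\sum_{j=1}^n\ell(X_j)-\mathbb E\ell(X).$$

The function $\ell$ is Lipschitz, so $|\ell_h-\ell|\le Ch$ and $\sigma^2=\operatorname{Var}(\ell(X))$ is finite. Moreover $\sigma^2>0$, because $\ell$ is strictly increasing on $I$ and $X$ has a density. Applying (2.4) to $\hat F_n$ and to $F$, we find

$$S_n-Z_n=\frac1n\sum_{j=1}^n(\ell_h-\ell)(X_j).$$

This variable has mean $\mathbb ES_n=O(h^2)$ and variance $O(h^2/n)$, so its second moment is $o(n^{-1})$. Hence $\sqrt n(T_n-Z_n)\to0$ in mean square. It follows that $n\operatorname{Var}(T_n)\to\sigma^2$ and, by the central limit theorem for $Z_n$, that $\sqrt n\,T_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$. $\square$
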